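# Strongly local cluster recovery under a nearly linear conductance gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local graph clustering asks for a target cluster $T$ given a few seed nodes inside it. Suppose $T$ has volume $k$, conductance $\phi$ and internal conductance $\Phi$. Liu and Gleich proved that a sweep over a $q$-norm cut finds a set of conductance $O(\phi^{1/q}/\mathrm{Gap}^{(q-1)/2})$, where $\mathrm{Gap}=\Phi^2/(\phi\log k)$, under assumptions on leakage, mixing and diameter. We enlarge the seed set first, which removes these assumptions and also the square on $\Phi$. From almost any single seed, we recover $T$ whenever $\Phi\gtrsim\phi\sqrt{\log k}$. With $s$ random seeds, the condition weakens to $\Phi\gtrsim\phi\sqrt{\log(2+\mathrm{cut}(T)/s)}$. In both cases the output differs from $T$ in an arbitrarily small fraction of its volume, and its conductance is arbitrarily close to $\phi$ in ratio. The running time is polynomial in $k$ and independent of the size of the graph.

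## 1. Introduction

A learning problem on a graph often comes with a handful of labeled nodes and a graph that is too large to read. Semi-supervised learning asks for the other nodes with the same label. Local clustering asks for a set of small conductance near the labeled nodes. The two questions agree when the label marks a *target cluster* $T$ that is better connected inside than to the rest of the graph. We study how much better connected it has to be.

Write $k$ for the volume of $T$, $\phi$ for its conductance, and $\Phi$ for the conductance of the subgraph it induces. A random walk leaves $T$ after about $1/\phi$ steps, and it may need $(\log k)/\Phi^2$ steps to mix there. Guarantees for diffusions therefore depend on
$$\mathrm{Gap}=\frac{\Phi^2}{\phi\log k}.$$
When Gap exceeds a constant, PageRank recovers $T$ [19], and a flow computation then lowers the output conductance to $O(\phi)$ [15].

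Liu and Gleich [12] replace the 2-norm behind PageRank with a $q$-norm, $1<q<2$. Their main theorem gives conductance $O(\phi^{1/q}/\mathrm{Gap}^{(q-1)/2})$. It assumes that little of the solution leaks from $T$, and they leave open how many seed sets have this property. It also needs a mixing property, which they derive from conditions on the diameter of $T$ and on the seeds.

Capacity releasing diffusion [18] avoids the square on $\Phi$ under a smoothness condition. Every subset of at most half of $T$ must have at least logarithmically more edges to the rest of $T$ than to the outside. One low-degree node on the boundary violates this. The authors of [18] expected the condition to be unnecessary for good seeds.

We obtain recovery without any of these side conditions. The table shows the requirements for a fixed accuracy $\varepsilon$.

| Result | Requirement | Output conductance |
|---|---|---|
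| Liu and Gleich [12] | leakage, mixing and diameter conditions | $O(\phi^{1/q}/\mathrm{Gap}^{(q-1)/2})$ |
| Orecchia and Zhu [15] | $\Phi^2\gtrsim\phi\log k$ | $O(\phi)$ |
| Wang et al. [18] | $\Phi\gtrsim\phi$ and smoothness | $O(\phi)$ |
| Theorem 10, one seed | $\Phi\gtrsim\phi\sqrt{\log k}$, or $\Phi^2\gtrsim\phi$ | $(1+\varepsilon)\phi$ |
| Theorem 10, $s\gtrsim1$ random seeds | $\Phi\gtrsim\phi\sqrt{\log(2+\mathrm{cut}(T)/s)}$ | $(1+\varepsilon)\phi$ |

In particular, a constant ratio $\Phi/\phi$ suffices once there are about $\mathrm{cut}(T)$ seeds. The price is running time: ours is polynomial in $k$, whereas [15, 18] take time $\tilde O(k/\phi)$.

Section 2 sets up the problem. Section 3 gives two algorithms, a nonlinear push procedure that grows a region around the seeds and a procedure that shrinks the region along sparse cuts. Section 4 shows that $T$ has a large core which the first procedure covers and the second never splits. It then shows how random seeds help to find the sparse cuts, and ends with the main theorem. Section 5 gives two examples, and Section 6 discusses related work and the origins of our tools.

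## 2. Local graph cuts and target clusters

As in [12], $G=(V,E,w)$ is undirected and connected, with edge weights at least 1. We write $d_i$ for weighted degrees, $\mathrm{vol}(A)=\sum_{i\in A}d_i$, and $w(A,B)$ for the weight between disjoint sets. Also $\mathrm{cut}(A)=w(A,\bar A)$ and $\phi(A)=\mathrm{cut}(A)/\min\{\mathrm{vol}(A),\mathrm{vol}(\bar A)\}$. Algorithms can look up degrees and neighbor lists, and we count arithmetic operations.

The $q$-norm cut problem of [12] with seed set $Y$ is
$$\min_{x\ge0}\ \frac1q\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|^q+\frac\gamma q\sum_i d_i|x_i-\mathbf 1_Y(i)|^q+\kappa\gamma\sum_i d_ix_i. \tag{1}$$
For $q=1$ and $\kappa=0$, this is the minimum cut problem $\min_R\ \mathrm{cut}(R)+\gamma\,\mathrm{vol}(R\triangle Y)$.

**Standing assumption.** The target $T$ has volume $k\le\mathrm{vol}(V)/2$ and conductance $\phi$. The induced graph $G[T]$ has conductance at least $\Phi$, where $24\phi\le\Phi\le1$.

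The algorithms receive $k$, $\phi$ and $\Phi$. Overestimating $k$ or $\phi$ by a constant factor changes only constants. Throughout,
$$\lambda=\Phi/4 .$$
Since $\mathrm{cut}(T)\ge1$, we have $\lambda\ge1/k$. A *random seed* equals $i\in T$ with probability $d_i/k$, and different seeds are independent.

A set $A\subset W$ is a *sparse cut of $W$* if
$$w(A,W\setminus A)<\lambda\min\{\mathrm{vol}(A),\mathrm{vol}(W\setminus A)\}.$$
Volumes always use the degrees of $G$. We use two classical approximation results in the following form.

**Fact A.** For some $\alpha=O(\min\{\sqrt{\log\mathrm{vol}(W)},\,1/\lambda\})$, there is a randomized algorithm, polynomial in $\mathrm{vol}(W)$, with this property. If some $A\subset W$ has
$$w(A,W\setminus A)<(\lambda/\alpha)\min\{\mathrm{vol}(A),\mathrm{vol}(W\setminus A)\},$$
then with high probability the algorithm finds a sparse cut of $W$.

The first bound is the $O(\sqrt{\log n})$-approximation of edge expansion by Arora, Rao and Vazirani [4]. Apply it after replacing node $i$ with $\lceil d_i\rceil$ copies tied by very heavy edges. The second bound is Cheeger's inequality for $G[W]$, with self-loops added to restore the degrees.

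## 3. Strongly Local Algorithms

Put $u_i=x_i^{q-1}$ in the optimality conditions of (1). When $u_i>u_j$, the flow $(x_i-x_j)^{q-1}$ along an edge tends to $u_i$ as $q\to1$. We use a Lipschitz version of this limit. With $\eta=1/(2k)$, define
$$F(a,b)=\min\{a,(a-b)/\eta\}\quad\text{for }a\ge b\ge0,\qquad F(b,a)=-F(a,b).$$
The function $F$ is nondecreasing and $(1/\eta)$-Lipschitz in its first argument, and $F(a,b)\le a$.

The seeds enter through a nonzero weight vector $h\ge0$. We write $h(A)=\sum_{i\in A}h_i$.

> **Algorithm** `cover`$(h)$
>
> 1. Set $M=(50\lambda k/h(V))^2$, and implicitly set $u_i=1$ for every node.
> 2. Maintain the residuals $r_i=Mh_i-\sum_jw_{ij}F(u_i,u_j)-\lambda d_i(u_i-1)$.
> 3. While some $r_i>\lambda d_i$, *push* at $i$ by adding $\lambda\eta/4$ to $u_i$.
> 4. Return $X=\{i:u_i>1\}$.

The second algorithm takes a *finder*, a routine that looks for a sparse cut of a given set.

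> **Algorithm** `shrink`$(X,h)$
>
> 1. Set $W=X$.
> 2. Ask the finder for a sparse cut $A$ of $W$. If it gives none, return $W$.
> 3. Find $B\subseteq W$ minimizing $w(B,W\setminus B)+\lambda\,\mathrm{vol}(B\triangle A)$.
> 4. Replace $W$ with whichever of $B$ and $W\setminus B$ has larger $h$-weight, and go to step 2.

**Theorem 1.** The output of `cover` satisfies $\mathrm{vol}(X)\le5000\lambda k^2/h(V)$ and
$$\sum_jw_{ij}F(u_i,u_j)+\lambda d_iu_i\ge Mh_i\qquad\text{for all }i. \tag{2}$$
The sum of $d_i$ over all pushes is $O(k^3/h(V))$. The algorithm `shrink` makes at most $|X|$ rounds.

*Proof.* A push at $i$ lowers $r_i$ by at most $d_i(\lambda\eta/4)(1/\eta+\lambda)\le\lambda d_i/2$, and it lowers no other residual. Hence all residuals stay nonnegative, and $r_i\ge\lambda d_i/2$ on $X$. By the antisymmetry of $F$,
$$\sum_ir_i+\lambda\sum_id_i(u_i-1)=Mh(V).$$
The first sum gives $\mathrm{vol}(X)\le2Mh(V)/\lambda$. The second bounds the total degree of the pushes by $4Mh(V)/(\lambda^2\eta)$. The stopping rule is exactly (2).

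In step 3 of `shrink`, the set $A$ has a smaller objective value than both $\varnothing$ and $W$, because it is sparse. So every round removes at least one node. ∎

Step 3 is one minimum cut computation in $G[W]$. We will always have $h(V)\ge\lambda$, so with a polynomial-time finder both algorithms take time polynomial in $k$.

## 4. Main Theoretical Results – Recovery and Cut Quality

### 4.1 Two structural observations

The first observation trims $T$ to a set whose internal cuts outweigh its boundary. This set is used only in the analysis, and it does not depend on the seeds.

**Lemma 2 (the core).** There is a set $K\subseteq T$ with the following properties, where $\beta(A)=w(A,\bar K)+\lambda\,\mathrm{vol}(A)$ for $A\subseteq K$.

- (a) $\mathrm{vol}(T\setminus K)\le8\phi k/\Phi\le k/3$.
- (b) $\beta(K)\le2\lambda k$.
- (c) $w(A,K\setminus A)>\beta(A)$ for every nonempty $A\subset K$ with $\mathrm{vol}(A)\le\mathrm{vol}(K)/2$.

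*Proof.* Start with $K=T$. While some $A$ violates (c), delete it from $K$. A deletion changes $\mathrm{cut}(K)+\lambda\,\mathrm{vol}(K)$ by $w(A,K\setminus A)-\beta(A)\le0$. This quantity starts at $(\phi+\lambda)k$, which proves (b). It also shows that $P=T\setminus K$ always satisfies
$$w(P,K)\le\mathrm{cut}(K)\le\phi k+\lambda\,\mathrm{vol}(P).$$

Suppose (a) holds before a deletion. Afterwards $\mathrm{vol}(K)\ge k/3$, so $\min\{\mathrm{vol}(P),\mathrm{vol}(K)\}\ge\mathrm{vol}(P)/2$. Volumes in $G[T]$ are smaller than volumes in $G$ by at most $\phi k$. Therefore
$$w(P,K)\ge\Phi\,(\mathrm{vol}(P)/2-\phi k).$$
The two displays give $(\Phi/4)\mathrm{vol}(P)\le2\phi k$, so (a) still holds. ∎

Property (c) implies that $G[K]$ is connected.

The second observation divides a connected induced graph $G[U]$ into pieces of equal volume. Take a depth-first walk around a spanning tree, and list the nodes in order of first visit. Give node $i$ an interval of length $d_i$, and lay these intervals end to end. Cut the result into consecutive intervals of length $1/\lambda$, discarding a shorter remainder. We call these the *packets* of $U$. The nodes of a packet are those whose intervals overlap it.

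**Lemma 3.** For every semimetric $D$ on $U$, the diameters of the packets sum to at most $2\,\mathrm{cost}(D)$, where $\mathrm{cost}(D)=\sum_{\{i,j\}\subseteq U}w_{ij}D(i,j)$.

*Proof.* The nodes of a packet lie on the part of the walk between the first visits to its first and last nodes. These parts share no steps. The walk uses each edge at most twice, and each edge has weight at least 1. ∎

### 4.2 Covering the core and keeping it whole

Call $h$ *admissible* if $h(K)>h(V)/2$ and
$$w(A,K\setminus A)+\lambda\,\mathrm{vol}(A)+h(K\setminus A)\ge h(V)/8\qquad\text{for all }A\subseteq K. \tag{3}$$

**Lemma 4.**

- (a) If a set $S$ has more than half of its volume in $K$, then $h_i=\lambda d_i\mathbf 1_S(i)$ is admissible.
- (b) Let $h_i$ count the occurrences of $i$ among $s$ random seeds, where $s_0\le s\le\lambda k$ and $s_0$ is an absolute constant. Then $h$ is admissible with probability at least $0.99$.

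*Proof.* For (a), note that $\lambda\,\mathrm{vol}(A)+h(K\setminus A)\ge h(K)$.

For (b), view each seed as a uniform point in an interval of length $k$, part of which carries the packets of $K$. There are at least $2\lambda k/3-1$ packets. Each is hit with probability at least $1-e^{-s/(\lambda k)}\ge s/(2\lambda k)$. So the expected number of packets hit is at least $s/3-1/2$. Also $\mathbb E\,h(K)\ge2s/3$. Moving one point changes either count by at most 1. By the bounded differences inequality, with probability at least $0.99$ we have $h(K)>s/2$ and at least $s/4$ packets are hit.

Now take any $A\subseteq K$. A packet whose nodes all lie in $A$ contributes 1 to $\lambda\,\mathrm{vol}(A)$. A hit packet whose nodes all lie outside $A$ contributes at least 1 to $h(K\setminus A)$. By Lemma 3 for the cut semimetric of $A$, at most $2w(A,K\setminus A)$ packets have nodes on both sides. So the left side of (3) is at least $s/8$. ∎

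The next lemma takes the place of the leaking assumption. Most of the mass may leave $T$, but the part that stays reaches the entire core.

**Lemma 5.** If $h$ is admissible, then $K\subseteq X$.

*Proof.* Suppose some node of $K$ has $u_i=1$. For $t>1$, put
$$A_t=\{i\in K:u_i\ge t\},\qquad B_t=K\setminus A_t\neq\varnothing,\qquad m(t)=\sum_{i\in B_t}\beta(\{i\})u_i .$$

Call $t$ *regular* if no $i\in K$ has $(1-\eta)u_i<t\le u_i$. Since $|K|\le k$, the irregular values have measure at most $2\eta k=1$ under $dt/t$. If $t$ is regular, every edge from $i\in A_t$ to $j\in B_t$ has $u_j<(1-\eta)u_i$, and so $F(u_i,u_j)=u_i\ge t$.

Sum (2) over $B_t$. Edges inside $B_t$ cancel, and an edge from $i$ to $j\in\bar K$ contributes at most $w_{ij}u_i$. For regular $t$, this gives
$$t\,w(A_t,B_t)+Mh(B_t)\le m(t)<t\,\beta(B_t). \tag{4}$$
By Lemma 2(c), $B_t$ must then hold more than half the volume of $K$. Applying Lemma 2(c) to $A_t$ instead yields
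$$\beta(A_t)\le w(A_t,B_t)\le m(t)/t,$$
which also holds when $A_t$ is empty.

Consider the continuous nonincreasing function
$$\Psi(t)=\sum_{i\in K}\beta(\{i\})\min\{1,u_i/t\}=\beta(A_t)+m(t)/t .$$
For regular $t$, we have $-t\Psi'(t)=m(t)/t\ge\Psi(t)/2$. Integrating, $\Psi(1)\ge\Psi(t)\sqrt{t/e}$ for all $t>1$.

Taking $A=K$ in (3) shows that $h(V)\le8\lambda k$, so $M>3$. Since $\ln3>1$, there is a regular $t\in[M/3,M]$. For this $t$, (4) and (3) give
$$\Psi(t)\ge\lambda\,\mathrm{vol}(A_t)+w(A_t,B_t)+h(B_t)\ge h(V)/8 .$$
Hence
$$2\lambda k\ge\beta(K)=\Psi(1)\ge\frac{h(V)}8\sqrt{\frac M{3e}}=\frac{50}{8\sqrt{3e}}\,\lambda k>2\lambda k,$$
a contradiction. ∎

A sparse cut of a large region can pass through the middle of $T$. Step 3 of `shrink` repairs this exactly, so no error accumulates over the rounds.

**Lemma 6.** If $h$ is admissible, then $K\subseteq W$ throughout `shrink`, whatever sparse cuts the finder supplies.

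*Proof.* This holds at the start by Lemma 5. Suppose the minimizer $B$ divides $K$ into two nonempty parts, and let $P$ be a part of smaller volume. Move $P$ to the other side of the cut. The objective changes by at most
$$-w(P,K\setminus P)+w(P,\bar K)+\lambda\,\mathrm{vol}(P),$$
which is negative by Lemma 2(c). So $K$ lies on one side. Step 4 keeps that side, because $h(K)>h(V)/2$. ∎

### 4.3 Finding sparse cuts with the help of seeds

Fact A is enough for a single seed. To benefit from more seeds, we need a rounding lemma whose loss depends on the size of small balls and not on the size of $W$. Its central step is the chaining argument of [4], in the form given by Barak and Steurer [5].

**Lemma 7.** There is an absolute constant $C_1$ with the following property. Let $G[W]$ be connected, let $N=\lambda\,\mathrm{vol}(W)$, and let $2\le n\le N/8$. Let $D(i,j)=\|z_i-z_j\|^2$ satisfy the triangle inequality on $W$. Let $\rho_i$ be the least radius of a closed $D$-ball around $i$ with volume at least $n/\lambda$. If
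$$\lambda\sum_{i\in W}d_i\rho_i>C_1\sqrt{\ln n}\ \mathrm{cost}(D),$$
then a sparse cut of $W$ can be found in expected polynomial time.

*Proof.* For $f:W\to\mathbb R$, let $\mathrm{dev}(f)=\min_c\sum_id_i|f_i-c|$. This equals the integral over $t$ of the smaller of $\mathrm{vol}\{f>t\}$ and $\mathrm{vol}\{f\le t\}$. If $f$ is 1-Lipschitz for $D$, the weights of its level cuts integrate to at most $\mathrm{cost}(D)$. It therefore suffices to find a 1-Lipschitz $f$ with
$$\lambda\,\mathrm{dev}(f)>\mathrm{cost}(D), \tag{5}$$
and to sweep over it.

*Reduction to one scale.* The function $\rho$ is 1-Lipschitz. If $\mathrm{dev}(\rho)\ge\frac12\sum_id_i\rho_i$, it satisfies (5). Otherwise, its degree-weighted median $a$ has $a\,\mathrm{vol}(W)\ge\frac12\sum_id_i\rho_i$, so
$$aN>\tfrac12C_1\sqrt{\ln n}\ \mathrm{cost}(D). \tag{6}$$

At least $N/2-1$ packets of $W$ have a node with $\rho_i\ge a$. By Lemma 3 and (6), at most $N/8$ packets have diameter $a/2$ or more, provided $C_1$ is large. So at least $N/4$ packets have such a node and have diameter below $a/2$. Choose one such node from each of them. Call the resulting list $I$, treating repeated nodes as distinct points.

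Fix $i\in I$. If $j\in I$ has $D(i,j)\le a/2$, then the packet of $j$ lies in the open ball of radius $a$ around $i$. That ball has volume less than $n/\lambda$. Hence fewer than $n\le|I|/2$ points of $I$ lie within $a/2$ of $i$.

*Two separated sets.* Let $(g_i)_{i\in I}$ be a centered Gaussian vector with covariances $e^{-D(i,j)/a}$. It exists because the Gaussian kernel is positive semidefinite. Put $I_-=\{i:g_i\le-1\}$ and $I_+=\{i:g_i\ge1\}$. At least half of all ordered pairs have correlation in $[0,e^{-1/2}]$. So for an absolute constant $c_0\in(0,1)$,
$$\mathbb E\min\{|I_-|,|I_+|\}\ge\mathbb E\,|I_-||I_+|/|I|\ge c_0|I| .$$

Set $\sigma=c_0/3$, $\tau=\lceil\sqrt{2\ln n}\,\rceil$ and $\Delta=\sigma^2a/(2\tau)$. Scan the unordered pairs in a fixed order, and greedily match points of $I_-$ to points of $I_+$ at distance at most $\Delta$. Let $\mu$ be the expected size of this matching. Replacing $g$ with $-g$ preserves the matching. So each point $i$ has the same probability $p_i$ of being matched in $I_-$ as of being matched in $I_+$.

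For $t=0,\dots,\tau$, define
$$\xi_i^t=\max\{g_j-g_i:\ j\in I,\ D(i,j)\le t\Delta\}.$$
This is a maximum of fewer than $n$ centered Gaussians, each of variance at most $2\tau\Delta/a=\sigma^2$. Hence $\mathbb E\,\xi_i^t\le\sigma\sqrt{2\ln n}\le\sigma\tau$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\xi_i^t\le\sigma^2$, so for every event $\mathcal A$,
$$\bigl|\mathbb E[\mathbf 1_{\mathcal A}\,\xi_i^t]-\Pr(\mathcal A)\,\mathbb E\,\xi_i^t\bigr|\le\sigma .$$

If $i\in I_-$ is matched to $j\in I_+$, the triangle inequality gives $\xi_i^{t+1}\ge\xi_j^t+2$. Sum this over the matching and take expectations to get
$$\sum_{i\in I}p_i\,(\mathbb E\,\xi_i^{t+1}-\mathbb E\,\xi_i^t)\ge2\mu-2\sigma|I| .$$
Now sum over $t=0,\dots,\tau-1$. Since $\xi_i^0=0$, we obtain $\sigma\tau|I|\ge\tau(2\mu-2\sigma|I|)$, that is, $\mu\le c_0|I|/2$.

Let $J_-$ and $J_+$ be the unmatched parts of $I_-$ and $I_+$. They are more than $\Delta$ apart, and $\mathbb E\min\{|J_-|,|J_+|\}\ge c_0|I|/2$. So with probability at least $c_0/4$, both have at least $c_0|I|/4\ge c_0N/16$ points. Resample $g$ until this happens.

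*The function.* Take $f=D(\cdot,J_-)$. It vanishes on $J_-$ and exceeds $\Delta$ on $J_+$. For every $c$, Lemma 3 gives
$$\lambda\sum_{i\in W}d_i|f_i-c|\ge\sum_{i\in I}|f_i-c|-2\,\mathrm{cost}(D)\ge\frac{c_0N\Delta}{16}-2\,\mathrm{cost}(D).$$
Since $\Delta=\Omega(a/\sqrt{\ln n})$, inequality (6) implies (5) when $C_1$ is large. ∎

We next build a finder that either returns a sparse cut or explains how to read $T$ off from fresh seeds. For a matrix $H$ indexed by $W\times W$ and seeds $v_1,\dots,v_s$, put
$$y_i=\frac ks\sum_{l:\,v_l\in W}\frac{H_{iv_l}}{d_{v_l}},\qquad Y=\{i\in W:y_i\ge1/2\}. \tag{7}$$

**Lemma 8.** Let $N=\lambda\,\mathrm{vol}(W)\ge16$, $s\le k$, $\theta s\ge8$ and $n=\max\{2,N/(\theta s)\}$. Suppose $\lambda\theta>C_1\phi\sqrt{\ln n}$. In expected polynomial time, one can find either a sparse cut of $W$ or a matrix $H$ such that, for $s$ fresh random seeds,
$$\mathbb E\,\mathrm{vol}\bigl(Y\triangle(T\cap W)\bigr)\le12\theta k .$$

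*Proof.* If $G[W]$ is disconnected, return a component. Otherwise, let $\mathcal Z$ be the set of Gram matrices of vectors $(z_i)_{i\in W}$ in the unit ball for which $D(i,j)=\|z_i-z_j\|^2$ satisfies the triangle inequality and $\mathrm{cost}(D)\le\phi k$. Define
$$\mathrm{risk}(H,Z)=\sum_{i\in W}d_i\Bigl(\Bigl\|z_i-\sum_jH_{ij}z_j\Bigr\|^2+\frac ks\sum_j\frac{H_{ij}^2}{d_j}\Bigr).$$

This function is convex in $H$ and affine in $Z$. A zero row makes its bracket at most 1, so the minimization over $H$ may be restricted to rows with $(k/s)\sum_jH_{ij}^2/d_j\le1$. Both domains are then compact and convex, and $\mathcal Z$ contains a small multiple of the identity in its interior. By the minimax theorem and the ellipsoid method, we can compute a saddle point with duality gap at most $\theta k$ in polynomial time. We obtain one of two outcomes.

*Case 1: a matrix $H$ with $\mathrm{risk}(H,Z)\le3\theta k$ for all $Z\in\mathcal Z$.* The scalars $z_i=\mathbf 1_T(i)$ define an element of $\mathcal Z$. Also,
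$$\mathbb E\,y_i=\sum_{j\in T\cap W}H_{ij},\qquad\mathrm{Var}\,y_i\le\frac ks\sum_j\frac{H_{ij}^2}{d_j}.$$
Hence $\mathbb E\sum_{i\in W}d_i(y_i-\mathbf 1_T(i))^2\le3\theta k$. Each misclassified node contributes at least $d_i/4$ to this sum, which proves the claimed bound.

*Case 2: a matrix $Z\in\mathcal Z$ with $\mathrm{risk}(H,Z)\ge2\theta k$ for all $H$.* We have $2\le n\le N/8$, so define $\rho_i$ as in Lemma 7. Let row $i$ of $H$ be the degree-weighted average over the closed ball of radius $\rho_i$ around $i$. By convexity, the first term in its bracket is at most $\rho_i$. The second is at most $k\lambda/(sn)$. Thus
$$2\theta k\le\sum_id_i\rho_i+\frac{kN}{sn}\le\sum_id_i\rho_i+\theta k .$$
It follows that $\lambda\sum_id_i\rho_i\ge\lambda\theta k>C_1\sqrt{\ln n}\,\mathrm{cost}(D)$, and Lemma 7 gives a sparse cut. ∎

### 4.4 Cut quality and the main theorem

A set close to $T$ is a good seed set for the $q$-norm cut problem.

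**Lemma 9.** Suppose $\mathrm{vol}(Y\triangle T)\le\varepsilon k$, where $\phi\le\varepsilon\le1/130$.

- (a) Let $x$ solve (1) with $1\le q\le2$, $\gamma=\phi/\varepsilon$ and $0\le\kappa\le\varepsilon$. Let $R$ have the least conductance among the sets $\{i:x_i\ge t\}$ with $t\in[1/4,3/4]$. Then $\mathrm{vol}(R\triangle T)\le65\varepsilon k$ and $\phi(R)\le320\,\phi^{1/q}\varepsilon^{1-1/q}$.
- (b) Let $R$ minimize $\mathrm{cut}(R)+(\phi/\sqrt\varepsilon)\,\mathrm{vol}(R\triangle Y)$. Then $\mathrm{vol}(R\triangle T)\le3\sqrt\varepsilon\,k$ and $\phi(R)\le(1+6\sqrt\varepsilon)\phi$. This set can be computed in time polynomial in $k$.

*Proof.* In both parts we use that $R$ and $\bar R$ each have volume at least $k-\mathrm{vol}(R\triangle T)$.

(a) The objective at $\mathbf 1_T$ is at most $4\phi k/q$. Therefore
$$\sum w_{ij}|x_i-x_j|^q\le4\phi k,\qquad\sum d_i|x_i-\mathbf 1_Y(i)|^q\le4\varepsilon k .$$
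The set $U=\{i:|x_i-\mathbf 1_Y(i)|\ge1/4\}$ has volume at most $64\varepsilon k$. Every level set under consideration agrees with $Y$ outside $U$, which gives the volume bound.

An edge cut by one of these level sets either touches $U$ or has $|x_i-x_j|\ge1/2$. Such edges have total weight at most $64\varepsilon k+16\phi k\le80\varepsilon k$. By Hölder's inequality,
$$\int_{1/4}^{3/4}\mathrm{cut}(\{i:x_i\ge t\})\,dt\le(4\phi k)^{1/q}(80\varepsilon k)^{1-1/q}.$$
So some level set has cut at most $160\,\phi^{1/q}\varepsilon^{1-1/q}k$, and both of its sides have volume at least $k/2$.

(b) The objective at $T$ is at most $(1+\sqrt\varepsilon)\phi k$. This bounds $\mathrm{cut}(R)$, and it gives $\mathrm{vol}(R\triangle Y)\le2\sqrt\varepsilon\,k$. Hence $\phi(R)\le\phi(1+\sqrt\varepsilon)/(1-3\sqrt\varepsilon)\le(1+6\sqrt\varepsilon)\phi$.

The computation is local for the reason given in [15]. With $\gamma=\phi/\sqrt\varepsilon$, the source supplies $\gamma d_i$ to each $i\in Y$, and each other node can absorb $\gamma d_i$. So the saturated nodes have total volume at most $\mathrm{vol}(Y)$. The shortest augmenting path algorithm scans only these nodes and $Y$. ∎

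The lemmas now combine to give our main result.

**Theorem 10.** There is an absolute constant $C$ with the following property. Let $T$ satisfy the standing assumption, and let $0<\varepsilon\le1/130$. Suppose that one of the following holds.

**(i) One seed or more.** The seed set $S$ has more than half of its volume in the core $K$, and
$$\frac\Phi\phi\ge\frac C\varepsilon\min\Bigl\{\sqrt{\ln k},\ \frac1\Phi\Bigr\}.$$
Any single node of $K$ qualifies, and $\mathrm{vol}(K)\ge(1-8\phi/\Phi)k$.

**(ii) Random seeds.** There are $2s$ random seeds, where $s\ge C/\varepsilon$, and
$$\frac\Phi\phi\ge\frac C\varepsilon\sqrt{\ln\frac{2+\mathrm{cut}(T)/s}{\varepsilon}} .$$

Then an algorithm running in time polynomial in $k$ finds, with probability at least $0.9$, a set $Y$ with $\mathrm{vol}(Y\triangle T)\le\varepsilon k$. For every $q\in[1,2]$, a sweep over the $q$-norm cut seeded on $Y$ gives a set $R$ with
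$$\mathrm{vol}(R\triangle T)=O(\varepsilon k),\qquad\phi(R)=O\bigl(\phi^{1/q}\varepsilon^{(q-1)/q}\bigr).$$
One local minimum cut gives a set $R$ with
$$\mathrm{vol}(R\triangle T)\le3\sqrt\varepsilon\,k,\qquad\phi(R)\le(1+6\sqrt\varepsilon)\,\phi .$$

*Proof.* Either hypothesis implies $\phi\le\varepsilon$. By Lemma 9, it is enough to construct $Y$.

(i) Take $h$ from Lemma 4(a) and run `cover`. By Theorem 1, $\mathrm{vol}(X)\le5000k^2/\mathrm{vol}(S)$. Run `shrink` with the finder of Fact A, repeating calls so that all of them are correct with probability at least $0.9$. Here $\alpha=O(\min\{\sqrt{\ln k},1/\Phi\})$. Let $Y$ be the final set $W$.

By Lemma 6, $K\subseteq Y$. So $\mathrm{vol}(T\setminus Y)\le8\phi k/\Phi\le\varepsilon k/2$. The finder gave no sparse cut of $Y$, and $w(Y\cap T,Y\setminus T)\le\phi k$. For large $C$, Fact A therefore gives
$$\min\{\mathrm{vol}(Y\cap T),\ \mathrm{vol}(Y\setminus T)\}\le\alpha\phi k/\lambda\le\varepsilon k/2 .$$
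The first volume is at least $2k/3$, so the bound applies to the second.

(ii) Let $\Lambda=\ln((2+\mathrm{cut}(T)/s)/\varepsilon)\ge1$ and $\theta=\varepsilon/1000$. Since $\Phi$ is only a lower bound, we may lower it to $C\phi\sqrt\Lambda/\varepsilon$ and define $\lambda$ and $K$ from this value. Then
$$\lambda k=\frac{C\sqrt\Lambda\ \mathrm{cut}(T)}{4\varepsilon}\ge\frac C{4\varepsilon}.$$
If $s>\lambda k$, discard seeds so that $s=\lfloor\lambda k\rfloor$, keeping $\Lambda$ unchanged. In either case $s\ge C/(8\varepsilon)$, and $r=\lambda k/s$ satisfies $1\le r\le C\sqrt\Lambda\,e^\Lambda$.

Form $h$ from the first $s$ seeds. By Lemma 4(b), it is admissible with probability at least $0.99$, and we assume so below. Run `cover`, and then run `shrink` with the finder of Lemma 8.

We check the hypotheses of that lemma. By Theorem 1 and Lemma 6, every set $W$ that arises has
$$\tfrac23\lambda k\le N=\lambda\,\mathrm{vol}(W)\le5000r^2s .$$
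Hence $n\le5000r^2/\theta$, and $\ln n=O(\Lambda+\ln C)$. On the other hand, $\lambda\theta=C\phi\sqrt\Lambda/4000$. For a large absolute constant $C$, we therefore have $N\ge16$, $\theta s\ge8$ and $\lambda\theta>C_1\phi\sqrt{\ln n}$.

The process ends with a set $W\supseteq K$ and a matrix $H$, both independent of the other $s$ seeds. Use those seeds to form $Y$ by (7). By Markov's inequality, $\mathrm{vol}(Y\triangle(T\cap W))\le\varepsilon k/2$ except with probability $0.024$. Also $\mathrm{vol}(T\setminus W)\le8\phi k/\Phi\le\varepsilon k/2$. The expected running time is polynomial in $k$, so stopping at a polynomial time limit adds at most $0.01$ to the failure probability. ∎

To compare with [12], suppose Gap is at least a large constant. In case (i) we may take $\varepsilon=O\bigl(\Phi/(\mathrm{Gap}\sqrt{\log k})\bigr)$. The $q$-norm sweep then has conductance
$$O\Bigl(\frac{\phi^{1/q}}{\mathrm{Gap}^{(q-1)/q}}\Bigl(\frac{\Phi}{\sqrt{\log k}}\Bigr)^{(q-1)/q}\Bigr),$$
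which improves their stated bound for every $1<q<2$. The theorem also covers $q=1$, and it continues to apply when Gap is far below 1.

## 5. Examples

**A grid.** Let $T$ be an $n\times n$ grid, joined to an arbitrary larger graph by $b\ge1$ unit edges. Then $\Phi=\Theta(1/n)$ and, for $b\le n$, $\phi=\Theta(b/n^2)$. So $\mathrm{Gap}=\Theta(1/(b\log n))$, and the recovery guarantees of [15, 19] do not apply even for $b=1$. The diameter condition of [12] and the smoothness condition of [18] fail as well. Theorem 10(i) recovers all but an $o(1)$ fraction of the grid, from almost any seed, whenever $b=o(n/\sqrt{\log n})$.

**A linear gap is necessary.** Take a large clique $Q$ and two cliques $P_1,P_2$, each of volume about $2\varepsilon k$. Join each small clique to $Q$ by one edge, and join $Q$ to the rest of the graph by one edge. The targets $Q\cup P_1$ and $Q\cup P_2$ have the same volume $k$ and the same conductance, and both have $\Phi/\phi=\Omega(1/\varepsilon)$. A seed in $Q$ cannot distinguish them, and no set is within $\varepsilon k$ of both. So the condition in case (i) is optimal up to a factor $O(\sqrt{\log k})$.

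## 6. Related work and discussion

The closest guarantees are those of Liu and Gleich [12], Zhu, Lattanzi and Mirrokni [19], Orecchia and Zhu [15], and Wang et al. [18], compared in Section 1. Cut improvement [3, 15] and $p$-norm flow diffusion [7] need no internal connectivity, but their conductance bounds lose a factor equal to the inverse of the fraction of $T$ that is seeded. Kapralov and Kochetkova [10] recently gave a sublinear-time test of whether two nodes share a cluster, under the quadratic condition $\Phi^2\gtrsim\phi$. Satayeva, Gionis and Pindiprolu [17] prove exact local recovery when a metric built from side information already separates the target.

Among global algorithms, the ratio $O(\sqrt{\log\mathrm{cut}(T)})$ is known for balanced cuts [6], and $O(\log\mathrm{cut}(T))$ for small sets [1]. The fact that about $\mathrm{cut}(T)$ random nodes are statistically enough to detect a cut goes back to Kleinberg [11].

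Several of our tools come from earlier work.

- The procedure `cover` follows the push methods of [2, 12]. Limiting the flow on an edge by the height of its upper endpoint is in the spirit of [18].
- The core is a form of expander trimming [16], and Lemma 2(c) is a boundary-linked expansion property in the sense of [8].
- Step 3 of `shrink` is cut improvement [3]. Anand, Lee, Li and Saranurak [1] use it to limit how many edges a cut takes from inside an unknown sparse set. Packets are a version of their Steiner decomposition.
- Manurangsi and Trevisan [13] used the fact that the loss in [4] depends only on the size of balls.
- Choosing a linear estimator against a semidefinite relaxation is a known method in statistics [9].

Two questions remain open. The first is whether Theorem 10 holds in nearly linear time. From one seed, `cover` may read a region of volume of order $k^2$. The second is whether one seed and a constant ratio $\Phi/\phi$ suffice. The proof of case (i) converts any approximation ratio for sparsest cut into the same ratio for local recovery. A recent preprint [14] shows that a constant ratio for sparsest cut is NP-hard, so a positive answer would have to make further use of the planted structure.
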